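# The Egalitarian Price of Efficiency in Envy-Free Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of the optimal egalitarian value a random assignment mechanism can guarantee if it must be both envy-free and efficient. There are $n$ agents with nonnegative additive utilities, the number of objects is unrestricted, and an agent may receive any number of them. Under Pareto efficiency the best guarantee is exactly $(3n-2)/n^2$, and a polynomial-time mechanism attains it. The same bound is tight under the weaker requirement of SD-efficiency. Under Pareto efficiency the best guarantee remains $n^{-1+o(1)}$ even if envy is tolerated up to any constant factor. In contrast, under ex post efficiency and exact envy-freeness it is $\Theta(n^{-1/3})$.

## 1 Introduction

We study a conflict between efficiency and two notions of fairness in the *assignment problem*, where indivisible objects are distributed by lottery among $n$ agents with additive utilities. Aziz, Chen, Filos-Ratsikas, Mackenzie and Mattei [2] evaluate a lottery by its *egalitarian value*, the smallest share of her total utility that any agent receives. The guarantee of a mechanism is the worst-case ratio between its egalitarian value and the optimal one. They show that proportionality ensures a guarantee of $1/n$ and that every envy-free mechanism has guarantee $O(n^{-1/5})$. They ask whether the latter bound can be improved.

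The envy-free mechanisms in common use are also efficient. *Competitive equilibrium with equal incomes (CEEI)* is Pareto efficient. *Probabilistic serial (PS)* is efficient with respect to stochastic dominance (SD) when preferences are strict and all objects are desirable. Efficiency may look harmless here, since a Pareto improvement never lowers the egalitarian value, and since efficient envy-free allocations always exist [16]. However, a Pareto improvement can create envy.

In this paper we show that the effect is nearly as large as it could be. Together with Pareto efficiency, envy-freeness leaves a guarantee less than three times that of splitting every object equally. If only the realized assignment has to be efficient, the guarantee is larger by a factor of order $n^{2/3}$.

### 1.1 Our contributions

All results are for the model of [2], with any number of objects and no limit on how many an agent receives.

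- **Pareto efficiency and SD-efficiency.** The best guarantee of an envy-free mechanism with either property is exactly $(3n-2)/n^2$. It is attained by maximizing the product of the agents' shares after capping each at $1/2$. The upper bound holds even for strict preferences and positive values. CEEI guarantees exactly $(2n-1)/n^2$, so it is not optimal.
- **A threshold at one half.** For each $\lambda$ we determine the egalitarian value that these mechanisms can promise when the optimum is at least $\lambda$. It is $\lambda$ if $\lambda\ge 1/2$, and $O(1/n)$ for every fixed $\lambda<1/2$.
- **Approximate envy-freeness.** Suppose each agent need only value her own allocation at $\alpha$ times any other. A Pareto efficient mechanism still has guarantee at most $n^{-1+o(1)}$, for every constant $\alpha>0$ and even for $\alpha=n^{-o(1)}$. This construction uses superpolynomially many objects.
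- **Ex post efficiency.** The best guarantee of an envy-free and ex post efficient mechanism is $\Theta(n^{-1/3})$. No envy-free mechanism has a guarantee of larger order. The positive part is an existence result.

We also observe that the $O(1/n)$ bound conjectured in [2] for truthful mechanisms holds for those that are ex post efficient, when zero values are allowed.

### 1.2 Related work

The closest work is [2]. To our knowledge, its bounds of $\Omega(n^{-1})$ and $O(n^{-1/5})$ were the best published ones for each of the envy-free classes above. Its experiments attribute the egalitarian loss of PS to SD envy-freeness. Our results show that, in the worst case, SD-efficiency with ordinary envy-freeness already forces a loss of the same order, even for mechanisms that use cardinal information.

For two agents, the adjusted winner procedure is efficient, envy-free and equitable [8]. Brams, Jones and Klamler [7] show that these three properties are incompatible for three or more agents, and Corollary 1 can be read as a quantitative counterpart. Brams et al. [6] show that maximizing utilitarian welfare subject to envy-freeness can conflict with Pareto efficiency. For that objective the conflict does not change the order of the worst-case loss. The price of envy-freeness is $\Theta(\sqrt n)$ [4, 9], and the efficient Nash solution attains this order; see [10] for unequal entitlements. Aumann and Dombb [1] obtain a linear egalitarian price of envy-freeness when pieces of a cake must be connected. Freeman, Shah and Vaish [13] study which ex ante and ex post properties can be combined.

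We use several existing ideas. Bei et al. [3] study and solve the Eisenberg–Gale program [12] with utility caps; our contribution there is the choice of cap and its analysis. Our chain of agents is similar in spirit to Varian's observation that, with a continuum of tastes, efficiency and envy-freeness force equal incomes [17]. The ex post construction uses a variant of the pacing equilibria of Conitzer et al. [11] for second-price auctions.

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a finite set $O$ of objects. Agent $i$ has value $v_{ij}\ge0$ for object $j$. We write $v_i(S)=\sum_{j\in S}v_{ij}$ and assume $v_i(O)>0$.

A *random allocation* is a nonnegative matrix $p$ with $\sum_i p_{ij}\le1$ for every $j$. Its row $p_i$ is the allocation of agent $i$, who *holds* object $j$ if $p_{ij}>0$. Her utility for a row $x$ is $u_i(x)=\sum_j v_{ij}x_j$. Following [2], we define
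$$EV(p,v)=\min_{i\in N}\frac{u_i(p_i)}{v_i(O)},\qquad OEV(v)=\max_p EV(p,v),\qquad guar(J)=\inf_v\frac{EV(J(v),v)}{OEV(v)}.$$
Here $J$ is a mechanism, and the infimum is over all profiles with $n$ agents and any number of objects. We use the following properties of an allocation $p$.

- It is *$\alpha$-envy-free* if $u_i(p_i)\ge\alpha\,u_i(p_k)$ for all $i,k\in N$. It is *envy-free* if this holds with $\alpha=1$.
- It is *Pareto efficient* if no random allocation gives every agent at least as much utility and some agent more.
- It is *SD-efficient* if no random allocation $q$ satisfies $\sum_{j:v_{ij}\ge\tau}q_{ij}\ge\sum_{j:v_{ij}\ge\tau}p_{ij}$ for all $i$ and all $\tau>0$, with at least one strict inequality.
- It is *ex post efficient* if it is a convex combination of deterministic allocations, none of which is Pareto dominated by a deterministic allocation.

Pareto efficiency implies the other two kinds of efficiency. A mechanism has a property if all its outputs do. Rescaling an agent's values affects none of these notions, and we call a profile *normalized* if $v_i(O)=1$ for all $i$.

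We need two standard facts. The first holds because every efficient solution of a multi-objective linear program maximizes a weighted sum with strictly positive weights [14].

**Lemma 1.** *If $p$ is Pareto efficient, there are weights $w_i>0$ with the following property. Define the price of object $j$ as $\pi_j=\max_i w_iv_{ij}$. Then every object of positive price is fully allocated, and $w_iv_{ij}=\pi_j$ whenever $i$ holds $j$.*

The second is due to Bogomolnaia and Moulin [5]. Write $o\to o'$ if some agent holds $o$ and strictly prefers $o'$.

**Lemma 2.** *If all values are positive and $p$ is SD-efficient, then every object is fully allocated and $\to$ has no cycle.*

*Proof.* Handing out an unallocated part of an object is an SD improvement. So is trading a small common amount along a cycle. ∎

## 3 Theoretical Results

### 3.1 The Effect of Pareto Efficiency and SD-Efficiency

We begin with the positive result. An agent who receives half of her total value envies nobody, so she needs no further protection from the mechanism. This suggests the following *capped Nash* mechanism, $CN$. Normalize the profile and take the allocations that maximize
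$$\prod_{i\in N}\min\{u_i(p_i),\,1/2\}.$$
Among these, keep those of largest egalitarian value, and return one of them with the largest sum of utilities. With $x^+=\max\{x,0\}$, define
$$F_n(\lambda)=\max\left\{\frac1n,\ \frac{\lambda}{1+(n-1)(1-2\lambda)^+}\right\},\qquad \lambda_n=\frac{n}{3n-2}.$$
The two terms of the maximum are equal at $\lambda=\lambda_n$.

**Theorem 1.** *$CN$ is envy-free and Pareto efficient, and $EV(CN(v),v)\ge F_n(OEV(v))$ for every profile $v$. For rational values it can be computed in polynomial time.*

*Proof.* Let $p=CN(v)$, $x_i=u_i(p_i)$ and $\lambda=OEV(v)$. A Pareto improvement would not lower the first two objectives and would raise the third. Hence $p$ is Pareto efficient.

The vector $x$ is positive and maximizes the concave function $\sum_i\ln\min\{x_i,1/2\}$ over the polytope of feasible utility vectors. So this function has a supergradient $w$ at $x$ such that
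$$\sum_i w_iu_i(q_i)\le\sum_i w_ix_i\quad\text{for every allocation }q.\tag{1}$$
Here $w_i=1/x_i$ if $x_i<1/2$, $w_i\in[0,2]$ if $x_i=1/2$, and $w_i=0$ if $x_i>1/2$. In all cases $w_ix_i\le1$.

*Envy-freeness.* An agent with $x_i\ge1/2$ envies nobody, so suppose $x_i<1/2$. By (1), an agent $k$ holds an object $j$ only if $w_kv_{kj}\ge w_iv_{ij}$. Therefore
$$w_iu_i(p_k)\le w_kx_k\le1=w_ix_i,$$
and $i$ does not envy $k$. Every object that somebody values is fully allocated, so envy-freeness also gives $x_i\ge1/n$ for all $i$.

*Egalitarian value.* If $\lambda\ge1/2$, an allocation of egalitarian value $\lambda$ maximizes the capped product. The tie-breaking rule then gives $EV(p,v)=\lambda=F_n(\lambda)$.

Now let $\lambda<1/2$ and let $k$ be a worst-off agent, so that $x_k\le\lambda<1/2$. Apply (1) to an allocation that gives everyone at least $\lambda$. This yields
$$\frac{\lambda}{x_k}-1=w_k(\lambda-x_k)\le\sum_{i\ne k}w_ix_i\Big(1-\frac{\lambda}{x_i}\Big)\le(n-1)(1-2\lambda).$$
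The last step holds because $w_ix_i\le1$, and $w_i>0$ only if $x_i\le1/2$. Hence $x_k\ge F_n(\lambda)$.

*Computation.* Bei et al. [3] give a polynomial-time algorithm that maximizes $\sum_i\ln u_i(p_i)$ subject to rational caps on the utilities. With all caps equal to $1/2$, the optimal utility vector $c$ is unique by strict concavity. The maximizers of the capped product are exactly the allocations with $u_i(p_i)\ge c_i$ for all $i$. The two tie-breaking steps are therefore linear programs. ∎

The next example shows why a Pareto efficient mechanism cannot have a better guarantee, already with $n$ objects.

**Example 1.** Fix $\rho\in(0,1)$. The agents are $0,\dots,n-1$ and the objects are $o_1,\dots,o_n$. Agent $k\ge1$ values $o_k$ at $1$, $o_{k+1}$ at $\rho$, and the rest at $0$. Agent $0$ values $o_k$ at $\rho^{2(k-1)}$.

Take an envy-free, Pareto efficient allocation, and scale the weights of Lemma 1 so that $w_0=1$. We claim that the price $\pi_k$ of $o_k$ is at least $\rho^{k-1}$. This is clear for $k=1$. If it holds for some $k<n$, then only agents $k-1$ and $k$ can hold $o_k$. Agent $k$ must hold it, since otherwise she envies agent $k-1$. Hence $w_k=\pi_k$ and $\pi_{k+1}\ge\rho^k$, which proves the claim.

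It follows that agent $0$ holds only $o_1$, whose share of her total value tends to $1/n$ as $\rho\to1$. For comparison, give each agent $k\ge1$ a fraction $\lambda_n$ of both $o_k$ and $o_{k+1}$, and give the rest to agent $0$. Then all shares tend to $\lambda_n>1/3$.

To handle SD-efficiency and positive values, we replace each object by a block of objects.

**Lemma 3.** *Let the agents be $0,\dots,n-1$, let all values be positive, and let $B_1,\dots,B_n$ partition $O$. Suppose that:*

1. *agent $0$ strictly prefers every object of $B_1$ to every object outside $B_1$;*
2. *for $1\le k<n$, every agent outside $\{0,k-1\}$ strictly prefers every object of $B_{k+1}$ to every object of $B_k$;*
3. *for $1\le k<n$, we have $v_k(B_k)>v_k(O\setminus B_k)$.*

*Then in every envy-free and SD-efficient allocation, agent $0$ holds no object outside $B_1$.*

*Proof.* We construct objects $c_k\in B_k$ for $1\le k<n$ such that $c_k$ is held by an agent outside $\{0,k-1\}$. By condition 2, such an object satisfies $c_k\to o$ for every $o\in B_{k+1}$.

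Suppose that $c_1,\dots,c_{k-1}$ have been found, where $1\le k\le n$. If $k\ge2$ and agent $0$ held some $o\in B_k$, condition 1 would give the cycle
$$c_1\to\dots\to c_{k-1}\to o\to c_1,$$
contrary to Lemma 2. So for $k\ge2$, agent $0$ holds nothing in $B_k$.

Now suppose that $k<n$ and no $c_k$ exists. Since all objects are fully allocated, agent $k-1$ receives all of $B_k$. By condition 3, agent $k$ envies her. Hence $c_k$ exists, and the induction continues up to $k=n$. ∎

**Theorem 2.** *Let $n\ge3$, $0<\lambda<1/2$ and $\varepsilon>0$. There is a profile $v$ with positive values, strict preferences and $OEV(v)\ge\lambda$ in which every envy-free and SD-efficient allocation has egalitarian value at most $F_n(\lambda)+\varepsilon$.*

*Proof.* Choose $\ell$ with $\max\{\lambda,\lambda_n\}<\ell<1/2$ and $F_n(\ell)<F_n(\lambda)+\varepsilon$. This is possible because $F_n$ is continuous and is constant up to $\lambda_n<1/2$. Put
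$$K=\frac1{F_n(\ell)}=\frac n\ell-2(n-1).$$
Then $2<K<n$ and $\ell K+1<K$.

Let $s$ be a large integer, and take blocks of sizes $|B_k|=s+n-k$. Define a reference allocation in which each agent $k\ge1$ gets $\lfloor\ell s\rfloor$ objects from each of $B_k$ and $B_{k+1}$. Agent $0$ gets the set $R$ of remaining objects, so $|R|=\ell Ks+O(1)$ as $s\to\infty$. For large $s$ there is a set $T$ with $R\cup B_1\subseteq T\subseteq O$ and $|T|=\lfloor Ks\rfloor$.

Start from values in $\{0,1\}$. Agent $0$ has value $1$ exactly on $T$, and agent $k\ge1$ has value $1$ exactly on $B_k\cup B_{k+1}$. Now add positive amounts, of total less than $1$ for each agent, so as to break all ties. Agent $0$ breaks ties in favour of earlier blocks, and all other agents in favour of later blocks.

Condition 1 of Lemma 3 holds because $B_1\subseteq T$. Condition 2 holds because, before the perturbation, an agent $i\ge1$ values the objects of $B_k$ above those of $B_{k+1}$ only if $i=k-1$. Condition 3 holds because
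$$v_k(B_k)>|B_k|=|B_{k+1}|+1>v_k(O\setminus B_k).$$

So every envy-free and SD-efficient allocation gives agent $0$ a share of at most $(|B_1|+1)/|T|$, which tends to $1/K=F_n(\ell)$. In the reference allocation every agent's share tends to $\ell>\lambda$. A sufficiently large $s$ proves the theorem. ∎

**Corollary 1.** *For every $n\ge2$, the largest guarantee of an envy-free and Pareto efficient mechanism is*
$$guar(CN)=\frac{3n-2}{n^2}.$$
*This is also the largest guarantee of an envy-free and SD-efficient mechanism.*

*Proof.* The ratio $F_n(\lambda)/\lambda$ decreases up to $\lambda_n$ and is nondecreasing afterwards. Its minimum is $1/(n\lambda_n)=(3n-2)/n^2$, so Theorem 1 gives the lower bound. For $n=2$ this value is $1$. For $n\ge3$, apply Theorem 2 with $\lambda=\lambda_n$ and let $\varepsilon\to0$. ∎

CEEI maximizes the uncapped product of the utilities [12]. The cap improves its guarantee by a factor tending to $3/2$.

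**Proposition 1.** *$guar(CEEI)=(2n-1)/n^2$.*

*Proof.* Let $x$ be the normalized CEEI utility vector and let $\lambda=OEV(v)$. Inequality (1) now holds with $w_i=1/x_i$, so $\sum_i\lambda/x_i\le n$. Since all $x_i\le1$, every agent $k$ has $\lambda/x_k\le n-(n-1)\lambda$. Proportionality gives $\lambda/x_k\le n\lambda$. The smaller of these two bounds is at most $n^2/(2n-1)$.

For tightness, take $n$ objects. Let agent $0$ value them equally, and let agent $k$ value only $o_k$ for $1\le k<n$. With unit budgets all equilibrium prices are $1$, and agent $0$ gets the share $1/n$. Giving each agent $k\ge1$ a fraction $n/(2n-1)$ of $o_k$, and the rest to agent $0$, yields egalitarian value $n/(2n-1)$. ∎

### 3.2 The Effect of Tolerating Envy

The chain above depends on very small amounts of envy, so one might expect the loss to disappear once some envy is allowed. Under Pareto efficiency it does not. We replace the chain by a tree of teams. Efficiency forces many objects to stay undivided within a team, and an undivided object provokes a large amount of envy in the next team.

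**Theorem 3.** *Let $n\ge3$ and $\alpha\in(0,1]$. Every $\alpha$-envy-free and Pareto efficient mechanism $J$ satisfies, for every integer $D\ge1$,*
$$guar(J)\le\frac{3\ln n}{n}\Big(\frac{20}{\alpha}\Big)^{D}n^{2/D}.$$
*In particular, $guar(J)\le n^{-1+o(1)}$ whenever $\alpha=n^{-o(1)}$.*

*Proof.* If $n<2^D$ the bound exceeds $1$, so assume $n\ge2^D$. Put
$$d=D-1,\quad L=\Big\lfloor \frac{n^{1/D}}2\Big\rfloor,\quad \beta=\frac\alpha5,\quad \eta=\min\Big\{1,\frac{\ln n}{L^d}\Big\},\quad K=\frac{\beta^DL}{2\eta}.$$
Note that $L\ge n^{1/D}/4$.

*The profile.* Take a complete $2L$-ary tree whose root has depth $0$ and whose leaves have depth $d$. Every node is an object. Let $\mu$ be the distribution of a random set of leaves that contains each leaf independently with probability $\eta$. For each set $S$ with $\mu(S)>0$ there is a further object $z_S$.

There is an agent $0$, and each node $g$ has a *team* of $L$ agents. All values are zero except the following.

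- Agent $0$ values the root at $1$ and each $z_S$ at $K\mu(S)$.
- Each member of the team of $g$ values $g$ at $1$.
- If $g$ is not a leaf, member $a$ of its team values each child $h$ of $g$ at $\beta\gamma_{ah}$. Here the numbers $\log_2\gamma_{ah}$ are distinct negative powers of $2$, so $\gamma_{ah}\in[1,2]$.
- If $g$ is a leaf, each member of its team values each $z_S$ with $g\in S$ at $\beta L\mu(S)/\eta$. These values sum to $\beta L$.

This uses $1+L\sum_{k=0}^d(2L)^k\le(2L)^D\le n$ agents. Each remaining agent values only a new object of her own.

A team member has total value at most $1+4\beta L\le2L$. Give agent $0$ half of every object she values, each team member a fraction $1/(2L)$ of her node, and the remaining agents their own objects. This shows that
$$OEV(v)\ge\frac1{4L^2}\ge n^{-2/D}.\tag{2}$$

Now let $p$ be $\alpha$-envy-free and Pareto efficient. Take weights and prices from Lemma 1, scaled so that $w_0=1$. Every object is fully allocated, and only to agents who value it.

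*Step 1: no agent outside the team of a node $g$ receives all of $g$.* Otherwise the utilities of the team members sum to at most $4\beta L$. One of them then has utility at most $4\beta<\alpha$, although she values the outsider's allocation at $1$ or more.

*Step 2: fewer than $L$ children of a node $g$ are held by two or more members of the team of $g$.* Otherwise, consider the bipartite graph joining $L$ such children to the team members who hold them. It has $2L$ vertices and at least $2L$ edges, so it contains a cycle. Every edge $ah$ satisfies $w_a\beta\gamma_{ah}=\pi_h$. Hence the alternating sum of the numbers $\log_2\gamma_{ah}$ around the cycle is zero. This is impossible for distinct powers of $2$.

*Step 3: high prices spread down the tree.* Call a node $g$ of depth $k$ *strong* if $\pi_g\ge\beta^k$ and some member of its team holds $g$. That member has weight $\pi_g\ge\beta^k$. The root has price at least $1$, and agent $0$ is the only outsider who values it. So the root is strong by Step 1.

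Let $g$ be strong and of depth $k<d$. All its children have price at least $\beta^{k+1}$. By Step 2, more than $L$ of them are held by at most one member of the team of $g$. By Step 1, each such child is held by a member of its own team, and so is strong. It follows that at least $L^d$ leaves are strong.

*Step 4: agent $0$ is priced out.* If $S$ contains a strong leaf, the price of $z_S$ is at least $\beta^d\cdot\beta L\mu(S)/\eta=2K\mu(S)$. So agent $0$ does not hold $z_S$. The sets that contain no strong leaf have total $\mu$-measure at most $(1-\eta)^{L^d}\le1/n$. Therefore
$$EV(p,v)\le\frac{1+K/n}{1+K}\le\frac1K+\frac1n\le\frac{2\ln n}{(\beta L)^D}+\frac1n\le\frac{3\ln n}{n}\Big(\frac{20}\alpha\Big)^D.$$
Together with (2), this proves the first claim. Choosing $D=\big\lceil\sqrt{\ln n/\ln(20/\alpha)}\,\big\rceil$ gives
$$guar(J)\le\frac{60\ln n}{\alpha n}\exp\Big(3\sqrt{\ln n\cdot\ln(20/\alpha)}\Big),$$
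which proves the second. ∎

### 3.3 The Effect of Ex Post Efficiency

We return to exact envy-freeness, and require efficiency only of the realized assignment. Fix a normalized profile and let $\lambda=OEV(v)$. We build a lottery from simulated auctions. No money changes hands; payments serve only to choose the parameters.

An *auction* is given by rates $r_i\ge0$ and weights $w_i\in[1,W]$, where $W$ is a large number. It runs as follows, with all random choices independent.

1. Agent $i$ receives a Poisson number of tickets with mean $r_i$.
2. Each ticket draws a multiplier $\xi$ uniformly from $[1,2]$. A ticket of agent $i$ bids $\xi w_iv_{ij}$ on every object $j$.
3. Each object with a positive bid is *sold* to the owner of the highest bid. Ties have probability zero.
4. The agents are put in uniformly random order. Each unsold object goes to the first agent who values it, if there is one.

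Let $M_j$ be the highest bid on $j$ and $M'_j$ the second highest, where missing bids count as $0$. Consider one extra ticket of agent $i$ with a fresh multiplier $\xi$, and define
$$y_{ij}=\Pr[\xi w_iv_{ij}>M_j],\qquad U_i=u_i(y_i),\qquad s_i=\sum_j\mathbb E\Big[\frac{M_j}{\xi}\,\mathbf 1\{\xi w_iv_{ij}>M_j\}\Big].$$
Thus $U_i$ is the value of the extra ticket and $s_i$ is its scaled payment. Clearly $U_i\le1$ and $s_i\le w_iU_i$.

These quantities are continuous in $(r,w)$. For fixed numbers of tickets this follows from bounded convergence, since each indicator is identically zero if $v_{ij}=0$ and almost surely continuous at any given $w$ otherwise. The Poisson distribution is continuous in its mean in total variation.

**Lemma 4.** *The outcome of an auction is almost surely Pareto efficient. Object $j$ is sold to agent $i$ with probability $r_iy_{ij}$. Moreover, $\sum_j\mathbb E[M'_j]\le2\sum_ir_is_i$.*

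*Proof.* Let $\omega_i$ be the largest value of $\xi w_i$ among the tickets of $i$, or $0$ if she has none. The outcome maximizes $\sum_i\omega_iu_i$, and all maximizers assign the sold objects in the same way. Among these maximizers, step 4 maximizes the utilities lexicographically in the random order. So there is no Pareto improvement.

For the other claims we use the Mecke identity [15, Chapter 4]. For nonnegative $f$, it states that
$$\mathbb E\sum_{\text{tickets }\tau\text{ of }i}f(\tau,\text{all other tickets})=r_i\,\mathbb E\,f(\text{extra ticket of }i,\text{all tickets}).$$
Taking $f$ to be the indicator that $\tau$ wins $j$ gives the second claim. Multiplying this indicator by the highest competing bid and summing over $i$ gives
$$\mathbb E[M'_j]=\sum_ir_i\,\mathbb E\big[M_j\mathbf 1\{\xi w_iv_{ij}>M_j\}\big].$$
The third claim follows because $\xi\le2$. ∎

Call an auction *balanced* if every agent has $s_i\le1$, with equality unless $w_i=W$. In a balanced auction the tickets are almost envy-free, and few agents find their ticket of little value.

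**Lemma 5.** *In a balanced auction the following hold.*

*(a) $u_i(y_k)\le U_i+1/W$ for all $i,k\in N$.*

*(b) If $1/W\le h\le\lambda/6$, then at most $(16h/\lambda)\sum_kr_k$ agents have $U_i\le h$.*

*Proof.* (a) Use the same multiplier $\xi$ for the extra tickets of $i$ and $k$. The extra ticket of $i$ beats $M_j$ exactly when $w_iv_{ij}-M_j/\xi$ is positive. Hence
$$\Big(w_iv_{ij}-\frac{M_j}\xi\Big)\mathbf 1\{\xi w_iv_{ij}>M_j\}\ \ge\ \Big(w_iv_{ij}-\frac{M_j}\xi\Big)\mathbf 1\{\xi w_kv_{kj}>M_j\}.$$
Summing over $j$ and taking expectations gives $u_i(y_k)\le U_i+(s_k-s_i)/w_i$. The last term is at most $0$ if $s_i=1$, and at most $1/W$ otherwise.

(b) The number of bids on $j$ that exceed $z\ge0$ is Poisson, and its mean is continuous and nonincreasing in $z$. Let $\pi_j$ be the least $z\ge0$ at which this mean is at most $1$. Then $\Pr[M_j\le\pi_j]\ge1/e>1/3$. If $\pi_j>0$, the mean equals $1$, so $\Pr[M'_j>\pi_j]=1-2/e>1/4$. By Lemma 4,
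$$\sum_j\pi_j\le4\sum_j\mathbb E[M'_j]\le8\sum_kr_k.\tag{3}$$

Let $q$ be an allocation of egalitarian value $\lambda$. If $w_iv_{ij}>\pi_j$, then $y_{ij}\ge1/3$. Splitting the objects according to this condition gives
$$\lambda\le\sum_jq_{ij}v_{ij}\le3U_i+\frac1{w_i}\sum_jq_{ij}\pi_j.$$
Suppose that $U_i\le h$. Then $w_i\ge1/h$, because either $w_i=W$ or $1=s_i\le w_iU_i$. Also $3U_i\le\lambda/2$. Hence $\sum_jq_{ij}\pi_j\ge\lambda/(2h)$. Summing over all such agents and applying (3) proves the claim. ∎

We now offer three auctions in which tickets are increasingly rare, and let each agent enter the one she likes best. So few agents enter the last auction that a ticket in it wins everything its owner values with constant probability. This option protects every agent, whether or not she takes it.

**Theorem 4.** *There is an envy-free and ex post efficient mechanism with guarantee at least $n^{-1/3}/131$. Every envy-free mechanism, efficient or not, has guarantee at most $11\,n^{-1/3}$.*

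*Proof.* Let
$$t_1=1,\qquad t_2=n^{-1/3},\qquad t_3=\lambda t_2/16,\qquad W\ge\max\{1/t_2,\,16/\lambda\}.$$
Superscripts $a\in\{1,2,3\}$ refer to three auctions. Agent $i$ has weights $w_i^a\in[1,W]$ and a probability vector $\sigma_i=(\sigma_i^1,\sigma_i^2,\sigma_i^3)$. Her rate in auction $a$ is $r_i^a=t_a\sigma_i^a$.

*Choosing the parameters.* Consider the map that replaces each $w_i^a$ by the point of $[1,W]$ nearest to $w_i^a+1-s_i^a$, and each $\sigma_i$ by the Euclidean projection of $\sigma_i+(t_aU_i^a)_{a}$ onto the simplex. It is continuous, so by Brouwer's theorem it has a fixed point.

At the fixed point, $s_i^a<1$ forces $w_i^a=W$. Likewise $s_i^a>1$ would force $w_i^a=1$, which contradicts $s_i^a\le w_i^a$. So all three auctions are balanced. The projection condition says that $\sigma_i^a>0$ only if $t_aU_i^a$ equals
$$V_i=\max_b\,t_bU_i^b.$$

*The third auction is nearly empty.* Let $N_a=\sum_i\sigma_i^a$. If $\sigma_i^{a+1}>0$, then $t_aU_i^a\le t_{a+1}U_i^{a+1}\le t_{a+1}$, so $U_i^a\le t_{a+1}/t_a$. It follows that
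$$N_2\le16t_2n/\lambda.$$
Indeed, for $t_2\le\lambda/6$ this follows from Lemma 5(b) in the first auction with $h=t_2$, and otherwise the right-hand side exceeds $n$.

Lemma 5(b) in the second auction, with $h=t_3/t_2=\lambda/16$, gives $N_3\le t_2N_2$. So the expected number of tickets in the third auction is
$$t_3N_3\le\frac{\lambda t_2}{16}\cdot t_2\cdot\frac{16t_2n}{\lambda}=1.$$
With probability at least $1/e$ it has no tickets at all. Hence $U_i^3\ge1/e$ and $V_i\ge t_3/e$ for every agent $i$.

*The lottery.* Run one of the three auctions, chosen uniformly at random. By Lemma 4 the resulting allocation is ex post efficient, and the part of it that is sold to agent $k$ is $x_k=\frac13\sum_at_a\sigma_k^ay_k^a$. We have
$$u_i(x_i)=\frac{V_i}3\ge\frac{\lambda n^{-1/3}}{48e}\ge\frac{\lambda n^{-1/3}}{131}.$$
By Lemma 5(a),
$$u_i(x_k)\le\frac13\sum_a\sigma_k^at_a\Big(U_i^a+\frac1W\Big)\le u_i(x_i)+\frac1W.$$
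Unsold objects add no envy, because each goes with equal probability to all agents who value it.

Now let $W\to\infty$. The ex post efficient allocations of the profile form a polytope, so a subsequence of our allocations converges to one of them. The limit is envy-free and has egalitarian value at least $\lambda n^{-1/3}/131$. Selecting such an allocation for each profile defines the mechanism.

*The upper bound.* We use the construction of [2] with different parameters. Let $k=\lfloor(n/2)^{1/3}\rfloor$. For each $l=1,\dots,k^2$, an agent $b_l$ values a common object $o_0$ at $1-1/k$ and an object $o_l$ at $1/k$. A further $k$ agents value only $o_l$. Each remaining agent values only a new object of her own.

Giving half of $o_l$ to $b_l$, and dividing the other half among the $k$ agents who value only $o_l$, shows that $OEV\ge1/(2k)$. In an envy-free allocation $b_l$ gets at most $1/(k+1)$ of $o_l$. Some $b_l$ also gets at most $1/k^2$ of $o_0$, and her utility is at most $2/k^2$. The ratio is therefore at most $4/k\le11n^{-1/3}$. ∎

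We remark that Corollary 1 and Theorem 3 need efficiency to be exact. Run the mechanism of Theorem 4 with probability $\delta$, and $CN$ otherwise. The result is envy-free and has guarantee at least $\delta n^{-1/3}/131$. It gives each agent at least $1-\delta$ times her utility in a Pareto efficient allocation.

Finally, we consider mechanisms that are *truthful-in-expectation*, meaning that no agent can raise her expected utility by misreporting. For these, ex post efficiency already forces a linear loss. The argument adapts the favourite share example of [2] and uses zero values.

**Proposition 2.** *The largest guarantee of a truthful-in-expectation and ex post efficient mechanism is exactly $1/n$.*

*Proof.* Let each agent $i\in\{1,\dots,n\}$ value $o_0$ at $\varepsilon$, $o_i$ at $1-\varepsilon$, and nothing else. Some agent $k$ receives $o_0$ with probability at most $1/n$. Form a second profile by exchanging her two positive values.

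In both profiles, ex post efficiency gives her $o_k$ with certainty. Truthfulness in the first profile then implies that she receives $o_0$ with probability at most $1/n$ in the second. There her utility is at most $1/n+\varepsilon$, whereas $OEV\ge1-\varepsilon$. Letting $\varepsilon\to0$ gives the upper bound.

For the lower bound, order the agents uniformly at random and let each take all remaining objects that she values. This is truthful and ex post efficient, and each agent comes first with probability $1/n$. ∎

## 4 Conclusion

For additive utilities without capacity limits, the egalitarian cost of envy-freeness depends on the kind of efficiency that accompanies it. The best guarantee is $\Theta(n^{-1/3})$ under ex post efficiency, and exactly $(3n-2)/n^2$ under SD-efficiency or Pareto efficiency. Under Pareto efficiency, tolerating a constant factor of envy gains at most a subpolynomial factor.

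Three questions remain. Can a lottery with the guarantee of Theorem 4 be computed in polynomial time? For fixed $\alpha$, can the bound of Theorem 3 be sharpened to $O(1/n)$? What are the corresponding guarantees when every agent must receive exactly one object?

## References

1. Y. Aumann and Y. Dombb. The efficiency of fair division with connected pieces. *ACM Transactions on Economics and Computation* 3(4), 2015.
2. H. Aziz, J. Chen, A. Filos-Ratsikas, S. Mackenzie and N. Mattei. Egalitarianism of random assignment mechanisms. arXiv:1507.06827, 2015.
3. X. Bei, J. Garg, M. Hoefer and K. Mehlhorn. Computing equilibria in markets with budget-additive utilities. *ESA*, 2016. arXiv:1603.07210.
4. D. Bertsimas, V. F. Farias and N. Trichakis. The price of fairness. *Operations Research* 59(1), 2011.
5. A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100(2), 2001.
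6. S. J. Brams, M. Feldman, J. K. Lai, J. Morgenstern and A. D. Procaccia. On maxsum fair cake divisions. *AAAI*, 2012.
7. S. J. Brams, M. A. Jones and C. Klamler. N-person cake-cutting: there may be no perfect division. *American Mathematical Monthly* 120(1), 2013.
8. S. J. Brams and A. D. Taylor. *Fair Division: From Cake-Cutting to Dispute Resolution*. Cambridge University Press, 1996.
9. I. Caragiannis, C. Kaklamanis, P. Kanellopoulos and M. Kyropoulou. The efficiency of fair division. *Theory of Computing Systems* 50(4), 2012.
10. K. F. Celine, J. Koh Jin Keat, W. Suksompong and A. A. Voudouris. The price of fairness for cake cutting with entitlements. arXiv:2612.44728.
11. V. Conitzer, C. Kroer, E. Sodomka and N. E. Stier-Moses. Multiplicative pacing equilibria in auction markets. *Operations Research* 70(2), 2022.
12. E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30(1), 1959.
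13. R. Freeman, N. Shah and R. Vaish. Best of both worlds: ex-ante and ex-post fairness in resource allocation. *EC*, 2020.
14. H. Isermann. Proper efficiency and the linear vector maximum problem. *Operations Research* 22(1), 1974.
15. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
16. H. R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory* 9(1), 1974.
17. H. R. Varian. Two problems in the theory of fairness. *Journal of Public Economics* 5, 1976.
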